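\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\begin{document}

\title{\LARGE \bf Conversion Depth and the Cost of Exact Active Diagnosis in Electrical Systems with Persistent Sensor Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electrical system with $c$ controllable contactors has $2^c$ configurations. We ask how many must be tried to obtain the same diagnosis as trying all of them, when the components and the sensors may both be faulty. The answer is governed by the number $d$ of zones that power crosses through one-way converters, which is two for an AC/DC system. We assume that failed generators and converters deliver no power and that there are $o(c)$ sensors. For every fixed $d\ge2$, we prove that $\Theta(c^{d+1})$ switch operations are necessary and sufficient in the worst case. The number of configurations is $\Theta(c^d)$ for $d\ge3$, and it is $(1+o(1))(c/d)^d$ for $d\ge4$. Our policy needs no prior and no wiring diagram, only the zone of each contactor. It rests on two algebraic facts: minimal cuts satisfy equations of degree $d$ modulo two, and minimal conducting sets satisfy quadratic equations at every depth. We also show that, after two calibration actions, the adaptive greedy policy for group-based active diagnosis has the guarantee $1-1/e$, whatever the number of fault modes. It therefore approaches exhaustive search within polynomially many actions at any fixed depth.
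\end{abstract}

\section{Introduction}

A controller that cannot observe the state of its plant can often find it out by acting on the plant. In an electric power system, it opens and closes contactors and watches which buses receive power. Each test takes time and wears the hardware, and the sensors that report the result may themselves have failed. Trying every configuration gives the best possible diagnosis, but is out of reach for all but the smallest systems. It is therefore important to know when a short sequence of tests is just as informative.

\emph{Literature Review.} Maillet et al.\ \cite{maillet} treated state estimation for aircraft electrical systems with healthy sensors, using adaptive submodularity \cite{golovin}. Yong, Gao and Ozay \cite{yong} added persistent sensor faults and formulated the problem as group-based active diagnosis. For a uniformly distributed set $\mathcal Q$ of fault modes, they stated the guarantee $1-e^{-1/|\mathcal Q|}$ for the adaptive greedy policy. Here $|\mathcal Q|$ is exponential in the number of sensors. Fujii and Sakaue \cite[Appendix G.2]{fujii} later gave a counterexample to the proposition on which that guarantee rests.

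The experiments in \cite{yong} showed something that no such guarantee addresses: six greedy actions did as well as \emph{all} the actions, of which there were 16 in one circuit and 32 in another. An approximation ratio compares two policies with the same budget. It does not say whether any policy with a small budget is good.

That question belongs to exact learning with membership queries \cite{angluin}. Raghavan and Schach \cite{raghavan} showed that an unknown network of $c$ two-way switches can be learned with $O(c^2)$ switch operations. Monotone read-once formulas are treated in \cite{ahk}. Coullard and Hellerstein \cite{coullard} extended both results to ports of binary matroids. In these classes, every minimal path meets every minimal cut an odd number of times \cite{lehman}. Rectifiers destroy this property, so these results cover only circuits with one zone. Depth is also known to matter when learning Boolean circuits by injecting values on internal wires \cite{aacw}, and hidden directed graphs have been studied under path queries between arbitrary vertices \cite{janardhanan}. Neither kind of access is available here. We know of no earlier polynomial bound for circuits with uncontrolled rectifiers, even with two zones.

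\emph{Contributions.} We determine the worst-case cost of matching exhaustive search in circuits with $c$ contactors, a fixed number $d$ of zones and $o(c)$ sensors. It is
\begin{align*}
&\Theta(c^{d+1})\ \text{switch operations} &&\text{for } d\ge2,\\
&\Theta(c^{d})\ \text{actions} &&\text{for } d\ge3,\\
&(1+o(1))(c/d)^d\ \text{actions} &&\text{for } d\ge4.
\end{align*}
The upper bounds do not depend on the numbers of buses, generators, rectifiers, states or fault modes. The lower bounds hold even with healthy sensors. For $d=2$ we do not determine the number of actions, which we place between $\Omega(c^2)$ and $O(c^3)$. If $d$ is unbounded, exponentially many actions are needed.

We then give a valid guarantee for the greedy policy of \cite{yong} on these systems. After two fixed actions, $k$ greedy actions earn at least $1-1/e$ times the reward of any $k$-action policy, under any joint prior on states and sensor faults. With the bounds above, this shows that greedy approaches exhaustive search within a budget of optimal worst-case order for each $d\ge3$.

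Finally, we establish two limits for AC/DC circuits. Finding an informative action is NP-hard. Also, the number of actions becomes exponential if failed components can corrupt the voltage rather than interrupt it.

\section{Motivation: Aircraft Electrical Systems with Several Conversion Stages}

In the circuits of \cite{maillet,yong}, generators feed an AC network, and rectifier units pass power from it to a DC network. Power can flow either way through a contactor, but only one way through a rectifier. We call the AC and DC networks \emph{zones}. A further one-way stage, such as a converter from high-voltage to low-voltage DC, adds a zone. We use the word rectifier for any one-way stage.

Such systems are built with redundant supply paths, and redundancy hides faults. To test one path, the controller must interrupt all the others, without knowing which of them are intact. It cannot switch a rectifier directly, and can only open contactors that the path under test may also need. Thus a fault may be visible in very few configurations. The next section shows how to find all such configurations without trying them all.

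\section{Low-Degree Certificates for Switched Circuits}

In this section there is one sensor, and it is healthy. Section \ref{sec:group} reduces the general problem to this case.

\subsection{Mathematical Preliminaries and Definitions}

Let $C=C_1\cup\dots\cup C_d$ be a known partition of the controllable contactors, with $c_i=|C_i|$ and $c=|C|$. We write $[r]=\{1,\dots,r\}$.

\begin{defn}[Circuit of Depth $d$]\label{def:circuit}
A circuit consists of a finite set of buses, partitioned into zones $1,\dots,d$, and the following components. Each \emph{contactor} in $C_i$ joins two buses of zone $i$. Each \emph{wire} joins two buses of one zone. Each \emph{rectifier} is an arc from a bus to a bus of a strictly higher zone. \emph{Generators} and \emph{sensors} are located at buses.
\end{defn}

An \emph{action} $v\in\mathcal V=2^C$ is the set of closed contactors. A sequence $v_1,\dots,v_k$ costs $k$ actions and $\sum_t|v_t\triangle v_{t-1}|$ \emph{switch operations}, where $v_0=\emptyset$.

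A \emph{route} under $v$ is a simple path that starts at a generator. It may use wires and closed contactors in either direction, and rectifiers in the forward direction. A bus is \emph{energized} if some route ends there. The \emph{response} $g:\mathcal V\to\{0,1\}$ of a sensor indicates whether its bus is energized. It is monotone.

\begin{defn}[Minimal Feeds and Cuts]
A \emph{minimal feed} is an inclusion-minimal $M\subseteq C$ with $g(M)=1$. A \emph{minimal cut} is an inclusion-minimal $K\subseteq C$ with $g(C\setminus K)=0$.
\end{defn}

Both families can be exponentially large. We map them into vector spaces of polynomial dimension. Write $M_e$ for the indicator of $e\in M$, and define
\begin{align*}
\phi(M)&=\big(1,(M_e)_{e\in C},(M_eM_{e'})_{\{e,e'\}\in\binom C2}\big)\in\mathbb Q^{E},\\
\chi(K)&=\bigotimes_{i=1}^d\big(1,(K_e)_{e\in C_i}\big)\in\mathbb F_2^{D},
\end{align*}
where $E=1+c+\binom c2$ and $D=\prod_{i}(c_i+1)$. The coordinates of $\chi(K)$ are the products of at most one indicator from each zone.

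\subsection{Span Properties}

The next two propositions allow a reading to be inferred without taking the action. They are proved in Appendix \ref{app:span}.

\begin{prop}[Span of Cuts]\label{prop:cut}
If $\chi(C\setminus v)$ lies in the $\mathbb F_2$-span of the vectors $\chi(K)$ of minimal cuts $K$, then $g(v)=0$.
\end{prop}

\begin{prop}[Span of Feeds]\label{prop:feed}
If $\phi(v)$ lies in the $\mathbb Q$-span of the vectors $\phi(M)$ of minimal feeds $M$, then $g(v)=1$.
\end{prop}

For $d=1$, Proposition \ref{prop:cut} follows from the classical odd intersection property. In Proposition \ref{prop:feed}, the degree is two at every depth. This matters because, in the policy below, finding a new feed takes up to $c+1$ actions, while finding a new cut takes one.

\subsection{The Span Policy and Its Performance Guarantee}

Algorithm \ref{alg:span} maintains the span $U$ of the feeds and the span $W$ of the cuts found so far. Call an action \emph{certified} if it contains a set $M$ with $\phi(M)\in U$. Call it a \emph{frontier} action if it is inclusion-maximal among the uncertified actions.

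The loop follows the ``dualize and advance'' scheme for monotone functions \cite{gunopulos}, with the usual reduction of a positive example to a minimal one \cite{angluin}. That scheme lists all minimal feeds and cuts. Ours lists only linearly independent ones.

\begin{algorithm}[t]
\caption{Span policy}\label{alg:span}
\begin{algorithmic}[1]
\State $U\gets\{0\}$, $W\gets\{0\}$
\While{some frontier action $v$ has $\chi(C\setminus v)\notin W$}
\State Take action $v$ and read $g(v)$
\If{$g(v)=0$}
\State $W\gets W+\mathrm{span}\{\chi(C\setminus v)\}$
\Else
\State $M\gets v$
\For{each $e\in v$}
\State Take action $M\setminus\{e\}$
\If{the reading is $1$} $M\gets M\setminus\{e\}$
\EndIf
\EndFor
\State $U\gets U+\mathrm{span}\{\phi(M)\}$
\EndIf
\EndWhile
\State \Return the indicator of the certified actions
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:span}
On every circuit of depth $d$, Algorithm \ref{alg:span} returns $g$. It has at most $D$ rounds with $g(v)=0$ and at most $E$ rounds with $g(v)=1$. In particular, it takes at most $D+(c+1)E$ actions.
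\end{thm}

A direct implementation keeps a table over $\mathcal V$ and runs in time $|\mathcal V|\cdot\mathrm{poly}(c,D)$. It never enumerates states. Proposition \ref{prop:np} below shows that time polynomial in the size of the circuit is impossible unless $\mathrm P=\mathrm{NP}$.

\section{Exact Group-Based Active Diagnosis}\label{sec:group}

\subsection{Problem Setup}

\subsubsection{Mathematical formulation}
There are now $m$ sensors. Each \emph{state} $x$ in a finite set $\mathcal X$ is a circuit of depth $d$ on the given contactors and sensors. States may otherwise differ arbitrarily. This covers dead generators, open rectifiers, broken wires, unintended connections within a zone, and contactors that are stuck open or closed. Let $g_{x,j}$ be the response of sensor $j$ in state $x$.

A \emph{mode} $q\in\mathcal Q$ assigns a map $\kappa_{q,j}:\{0,1\}\to\{0,1\}$ to each sensor. Thus a sensor is healthy, inverted, stuck at $0$ or stuck at $1$, which includes both fault types of \cite{yong}. The outcome of action $v$ is
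\[
\mu(v,x,q)=\big(\kappa_{q,j}(g_{x,j}(v))\big)_{j\in[m]}.
\]
The true pair is drawn from an arbitrary prior $\mathbb P[x,q]$. We fix a set of \emph{admissible} pairs that contains the support of the prior.

For a partial realization $\psi$, that is, a set of action--outcome pairs, let $S(\psi)$ be the set of states $x$ for which some admissible $(x,q)$ agrees with $\psi$. The group-based reward of \cite{yong} is the prior mass of the eliminated states,
\[
f(\psi)=1-\sum_{x\in S(\psi)}\mathbb P[x].
\]
Let $f_{avg}(\pi)$ be the expected final reward of a policy $\pi$. Let $f_{all}$ be that of exhaustive search, which takes all $2^c$ actions.

\subsubsection{Problem statement}
A deterministic policy is \emph{exact} if its reward equals that of exhaustive search for every pair $(x,q)$ of positive probability.

\begin{prob}[Exact Active Diagnosis]
Find the least $N=N(c,d,m)$ such that every instance has an exact policy that always takes at most $N$ actions. Find the corresponding number $T=T(c,d,m)$ of switch operations.
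\end{prob}

\subsubsection{Calibration}
We call $\emptyset$ and $C$ the \emph{calibration actions}. They need not reveal the mode, but they reveal all that we need to know about it.

\begin{lem}[Calibration]\label{lem:cal}
If sensor $j$ gives equal readings under $\emptyset$ and $C$, it gives that reading under every action. If it reads $(0,1)$, it is healthy. If it reads $(1,0)$, it is inverted.
\end{lem}

\subsection{Tight Bounds for Exact Diagnosis}

The following is our main result. The upper bounds are proved in Appendix \ref{app:group}. The lower bounds come from the circuit of Section \ref{sec:lock} and are proved in Appendix \ref{app:ex}.

\begin{thm}\label{thm:main}
Let $c,m\ge1$, $d\ge2$ and $n=c+m$.

(i) We have
\begin{align*}
N&\le (n/d+1)^d+(n+1)^3,\\
T&\le c\,\big[(n/d+1)^d+2(n+1)^2\big].
\end{align*}
One policy attains both bounds, and it depends only on $m$ and the partition of $C$.

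(ii) Let $r\ge2$ be an integer with $d(r+8\lceil\log_2r\rceil)\le c$. Then $N\ge r^d$. Moreover, there is an instance with $f_{all}>0$ on which every policy $\pi$ with at most $k$ actions, even a randomized one, has
\[
f_{avg}(\pi)\le(2k/r^d)\,f_{all}.
\]

(iii) If $r\ge2$ is a power of two with $9dr\le c$, then $T\ge4r(r^d-1)$.
\end{thm}

For large $c$, take $r=\lfloor c/d\rfloor-8\lceil\log_2c\rceil$ in (ii), and the largest permitted power of two in (iii). This gives the following.

\begin{cor}\label{cor:main}
Fix $d$, let $c\to\infty$ and let $m=O(c)$. Then $T=\Theta(c^{d+1})$ for $d\ge2$, and $N=\Theta(c^d)$ for $d\ge3$. If $d\ge4$ and $m=o(c)$, then
\[
N=(1+o(1))\,(c/d)^d.
\]
\end{cor}

Thus each added conversion stage raises the exponent by exactly one. In particular, AC/DC circuits cost $\Theta(c^3)$ switch operations. With $r=2$ and $c=10d$, part (ii) gives $N\ge2^{c/10}$, so no polynomial bound holds for all depths.

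These are statements about growth. For the circuits tested in \cite{yong}, which have four and five controllable contactors, our upper bound exceeds $2^c$.

\subsection{Performance Guarantees for the Adaptive Greedy Policy}

Let $\Delta(v|\psi)$ be the expected increase of $f$ from action $v$, given $\psi$. Let $\pi^{cal}_\ell$ take the two calibration actions, followed by $\ell$ actions that each maximize $\Delta(\cdot|\psi)$. Apart from its first two actions, this is the policy of \cite{yong}.

\begin{thm}\label{thm:greedy}
For every prior, every $k\ge1$ and every policy $\pi$ with at most $k$ actions,
\[
f_{avg}(\pi^{cal}_\ell)\ge(1-e^{-\ell/k})\,f_{avg}(\pi).
\]
\end{thm}

This is the factor known for healthy sensors \cite{golovin,maillet}. It does not follow directly from that case. The calibration readings are evidence about the state, so the posterior is no longer proportional to the weights in the reward. Lemma \ref{lem:sep} in Appendix \ref{app:group} handles two unrelated distributions. The proof uses no property of circuits other than monotonicity.

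\begin{cor}\label{cor:greedy}
We have $f_{avg}(\pi^{cal}_\ell)\ge(1-e^{-\ell/N})f_{all}$. If $\ell>2N\ln(1/p_{\min})$, where $p_{\min}$ is the least positive value of $\mathbb P[x,q]$, then $\pi^{cal}_\ell$ is exact.
\end{cor}

For fixed $d\ge3$ and $m=O(c)$, greedy therefore earns $(1-\epsilon)f_{all}$ with $O(c^d\log(1/\epsilon))$ actions after calibration. By Theorem \ref{thm:main}(ii), no policy guarantees a constant fraction of $f_{all}$ with $o(c^d)$ actions.

\section{Examples}

We give three families of circuits that are hard to diagnose. Their properties are proved in Appendix \ref{app:ex}.

A \emph{branch} consists of two contactors in series, and its middle bus is its \emph{tap}. A \emph{cell} consists of parallel branches. Unless stated otherwise there are two, labeled $0$ and $1$. A \emph{chain} consists of cells in series. A path that crosses a cell visits one of its taps.

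\subsection{A combination lock with $d$ zones}\label{sec:lock}

Fix $d\ge2$ and words $\omega(1),\dots,\omega(r)\in\{0,1\}^L$ at pairwise Hamming distance at least $\lambda\ge1$.

Zone $1$ contains a \emph{source chain} of $dL$ cells, which starts at the only generator. Zone $d$ contains a \emph{sensor chain} of $dL$ cells, which starts at the sensor. In each chain, the cells are labeled $(i,h)\in[d]\times[L]$ in lexicographic order from its start. The taps of cell $(i,h)$ are $a_{i,h}^0,a_{i,h}^1$ in the source chain and $b_{i,h}^0,b_{i,h}^1$ in the sensor chain.

Each zone $i$ also contains $r$ contactors called \emph{keys}. Key $(i,j)$ joins the buses $\mathrm{in}_{i,j}$ and $\mathrm{out}_{i,j}$. Every $\mathrm{in}_{1,j}$ is the far end of the source chain, and every $\mathrm{out}_{d,j}$ is the far end of the sensor chain. All other ends of keys are new, distinct buses. There are $d(r+8L)$ contactors in total.

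In state $0$, the rectifiers are
\begin{align}
a_{i,h}^\beta&\to b_{i,h}^{1-\beta}&&\text{for all }i,h,\beta,\tag{R1}\\
a_{i,h}^\beta&\to\mathrm{in}_{i,j}&&\text{if }i>1,\ \beta\ne\omega_h(j),\tag{R2}\\
\mathrm{out}_{i,j}&\to b_{i,h}^\beta&&\text{if }i<d,\ \beta\ne\omega_h(j).\tag{R3}
\end{align}
For $z\in[r]^d$, state $z$ has $d-1$ further rectifiers $\mathrm{out}_{i,z_i}\to\mathrm{in}_{i+1,z_{i+1}}$, which we call \emph{links}. Let $\mathcal V_z$ be the set of actions under which states $0$ and $z$ give different responses.

\begin{prop}[Combination Lock]\label{prop:lock}
Each $\mathcal V_z$ is nonempty. Under any $v\in\mathcal V_z$, the closed contactors of cell $(i,h)$, in either chain, are exactly the two on branch $\omega_h(z_i)$. Hence actions in $\mathcal V_z$ and $\mathcal V_{z'}$, for $z\ne z'$, differ in at least $8\lambda$ contactors.
\end{prop}

The point of the construction is that any route through only some of the links can be bypassed. A policy therefore cannot discover $z$ one coordinate at a time.

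\subsection{An AC/DC circuit for which planning is hard}

\begin{prop}\label{prop:np}
Deciding whether $f_{all}>0$ is NP-complete for $d=2$, one healthy sensor and two equally likely states that differ in one rectifier.
\end{prop}

Thus, unless $\mathrm P=\mathrm{NP}$, no exact policy runs in time polynomial in the size of the circuit. Indeed, one could simulate it in either state and check whether any of its actions separates the two.

\subsection{An AC/DC circuit with corrupted voltage}

In our model a failed component delivers no power. One may also allow \emph{corrupting} components (cf.\ \cite{maillet}). The sensor then reads \emph{improper} if some route to it starts at a corrupting generator or uses a corrupting rectifier. Otherwise it reports whether its bus is energized. No polynomial bound survives this change.

\begin{prop}\label{prop:corrupt}
With corrupting components, for every $L\ge1$ there is an instance with $d=2$, one healthy sensor and $c=8L$ on which every exact policy takes at least $2^{c/8}$ actions in some state.
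\end{prop}

\section{Conclusions and Future Directions}

When failures interrupt power, exhaustive search can be replaced by polynomially many actions at any fixed conversion depth, and the depth sets the exponent. Persistent sensor faults are dealt with by two calibration actions, after which the greedy policy has the same guarantee as with healthy sensors.

Three questions remain. The first is the order of the number of actions for $d=2$, and the second is its leading constant for $d=3$. The third concerns converters that return power to an earlier zone, since both span properties were proved using the order of the zones.

\appendix

\subsection{Proofs for Low-Degree Certificates}\label{app:span}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
Let $K$ be a minimal cut, and let $A$ be the set of buses energized under $C\setminus K$. The set $A$ contains the generators but not the sensor. No rectifier leaves $A$, and no wire or closed contactor has exactly one end in $A$. Closing a contactor with both ends or neither end in $A$ would leave $A$ unchanged. By minimality, $K$ is therefore exactly the set of contactors with one end in $A$.

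Suppose that $g(v)=1$, and fix a route to the sensor under $v$. It visits zones in increasing order, so its part in each visited zone is a path. Let $P_i\subseteq v\cap C_i$ be its set of contactors in zone $i$, which may be empty. For $J\subseteq C$, put
\[
p(J)=\prod_{i=1}^d\Big(1+\sum_{e\in P_i}J_e\Big)\in\mathbb F_2 .
\]
This is a linear function of $\chi(J)$, and $p(C\setminus v)=1$.

We claim that $p(K)=0$ for every minimal cut $K$. With $A$ as above, consider the first part of the route whose last bus is outside $A$. It exists because the sensor is outside $A$. Its first bus is a generator bus or the head of a rectifier with tail in $A$, and so lies in $A$. This part therefore crosses the boundary of $A$ an odd number of times. If it lies in zone $i$, then $|P_i\cap K|$ is odd, and $p(K)=0$.

Thus a linear function vanishes on the vectors of all minimal cuts but not on $\chi(C\setminus v)$. The latter is not in their span.
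\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:feed}]
Contract the wires, and call the resulting vertices \emph{inner nodes}. Add a node $\sigma$ in zone $0$, with an arc to each node that has a generator. Add a node $\tau$ in zone $d+1$, with an arc from the node of the sensor.

Write $a\prec b$ if a nonempty directed path of rectifiers and added arcs leads from $a$ to $b$. We call such a pair a \emph{jump}. The relation is transitive, and a jump strictly increases the zone. We have $g(M)=1$ if and only if some path from $\sigma$ to $\tau$ consists of contactors of $M$ and forward jumps. For $\ell\in\{0,\dots,d\}$, let $R_\ell$ be the set of jumps from a zone at most $\ell$ to a zone above $\ell$.

For $M\subseteq C$ and an inner node $a$, let $\delta_a$ be the number of ends of contactors of $M$ at $a$, with loops counted twice. Put $\delta_\sigma=\delta_\tau=1$. Let $H(M)$ be the undirected multigraph on the nodes with $\delta_a>0$ whose edges are the contactors of $M$ and all jumps between these nodes. Consider the equations
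\begin{align}
\sum_{(a,b)\in R_\ell}\delta_a\delta_b-1&=0\quad(0\le\ell\le d),\label{eq:level}\\
\delta_a\Big(\delta_a+\sum_{b:\,a\prec b\text{ or }b\prec a}\delta_b-2\Big)&=0\quad(a\text{ inner}).\label{eq:degree}
\end{align}
Each $\delta_a$ is an affine function of the indicators $M_e$, and $M_e^2=M_e$. Hence every left-hand side is a linear function of $\phi(M)$. It suffices to prove the following two statements.

\emph{Every minimal feed satisfies \eqref{eq:level} and \eqref{eq:degree}.} Let $M$ be a minimal feed. Among the paths from $\sigma$ to $\tau$ made of contactors of $M$ and forward jumps, let $\Pi$ have the fewest steps. By minimality of $M$, it uses all of $M$. By transitivity, it has no two consecutive jumps. Its nodes are therefore exactly those with $\delta_a>0$, and both ends of each of its jumps have $\delta=1$.

If $a\prec b$ are nodes of $\Pi$, then $a$ comes first, because zones never decrease along $\Pi$. Since $\Pi$ is shortest, the jump $(a,b)$ is one of its steps. Thus $H(M)=\Pi$. This path has exactly one jump in each $R_\ell$, which gives \eqref{eq:level}. Its inner nodes have degree two, which gives \eqref{eq:degree}.

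\emph{Every $M$ that satisfies \eqref{eq:level} and \eqref{eq:degree} has $g(M)=1$.} The terms of the sum in \eqref{eq:level} are nonnegative integers. So $H(M)$ has exactly one jump in each $R_\ell$, and both ends of that jump have $\delta=1$. Every jump belongs to some $R_\ell$. Equation \eqref{eq:degree} now says that every inner node of $H(M)$ has degree two. The cases $\ell=0$ and $\ell=d$ show that $\sigma$ and $\tau$ have degree one.

The component of $\sigma$ is therefore a path that ends at $\tau$. Consider a jump on this path, and let it belong to $R_\ell$. It is the only edge of $H(M)$ between the zones at most $\ell$ and those above $\ell$. The path starts on the lower side, so it traverses this jump forward. Hence $g(M)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
We show by induction that $U$ is spanned by vectors of minimal feeds, and $W$ by vectors of minimal cuts. While this holds, Proposition \ref{prop:feed} and monotonicity imply that $g=1$ on all certified actions.

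Suppose that a round finds $g(v)=0$. All proper supersets of the frontier action $v$ are certified, so $C\setminus v$ is a minimal cut. By the choice of $v$, the dimension of $W$ increases.

Suppose that a round finds $g(v)=1$. The inner loop preserves $g(M)=1$. Each retained contactor was necessary when it was tested, and it stays necessary as $M$ shrinks. So the final $M$ is a minimal feed. Since $M\subseteq v$ and $v$ was uncertified, $\phi(M)$ was not in $U$, and the dimension of $U$ increases.

This completes the induction and bounds the numbers of rounds by $D$ and $E$. At termination, Proposition \ref{prop:cut} gives $g=0$ on all frontier actions. Every uncertified action is contained in one of them, so the output equals $g$.
\end{proof}

\subsection{Proofs for Exact Group-Based Active Diagnosis}\label{app:group}

\begin{proof}[Proof of Lemma \ref{lem:cal}]
The function $\kappa_{q,j}\circ g_{x,j}$ is nondecreasing or nonincreasing. It is therefore constant if its values at $\emptyset$ and $C$ agree. If they differ, then $g_{x,j}(\emptyset)=0$ and $g_{x,j}(C)=1$, so the two readings are $\kappa_{q,j}(0)$ and $\kappa_{q,j}(1)$.
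\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take the calibration actions, and call a sensor \emph{live} if its two readings differ. By Lemma \ref{lem:cal}, all readings of the other sensors are now known. For a live sensor, the true response can be recovered from each reading.

We combine the live sensors into one virtual sensor at a new bus $t$ of zone $d$. If live sensor $j$ lies in zone $d$, let $t_j$ be its bus. Otherwise, let $t_j$ be a new bus of zone $d$, fed from the bus of sensor $j$ by a new rectifier. Join each $t_j$ to $t$ by a virtual contactor. The result is a circuit of depth $d$ with at most $n$ contactors.

A route to $t$ uses exactly one virtual contactor, as its last step. So $t$ is energized if and only if, for some closed virtual contactor, the bus of the corresponding sensor is energized in the real circuit. One real action thus simulates any action on the enlarged circuit.

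Run Algorithm \ref{alg:span} on the enlarged circuit. Its output, restricted to actions with one closed virtual contactor, gives the full response of each live sensor. This holds whichever pair is the true one. Hence every admissible pair that agrees with the observations agrees with the true pair on all actions, and the policy is exact.

For the enlarged circuit, the AM--GM inequality gives $D\le(n/d+1)^d$. Also $E\le(n+1)^2/2$. The number of actions is at most
\[
2+D+(n+1)E\le D+(n+1)^3.
\]
Calibration takes $c$ switch operations. The first action of a round takes at most $c$, and an inner loop takes at most $2c$. The total is at most $c(1+D+3E)\le c\,[D+2(n+1)^2]$.
\end{proof}

The next lemma is the main step toward Theorem \ref{thm:greedy}. Following the branch of most likely answers is a standard device \cite{dasgupta}. Here a convexity argument lets it work for two different distributions without loss.

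\begin{lem}\label{lem:sep}
Let $X$ and $X'$ be independent random states, with possibly different distributions. Suppose that each test in a family of deterministic tests gives them different outcomes with probability at most $\eta$. Then any decision tree of depth at most $k$ over these tests sends them to different leaves with probability at most $k\eta$.
\end{lem}

\begin{proof}
We may assume that $k\ge2$ and $\eta<1/k$. Fix a test $v$, and let $p$ and $p'$ be its outcome distributions under $X$ and $X'$. Since $\sum_yp(y)p'(y)\ge1-\eta$, some outcome $y_v$ has $p'(y_v)\ge1-\eta$. Put $\alpha_v=1-p(y_v)$ and $\beta_v=1-p'(y_v)\le\eta$. Then
\[
1-\eta\le(1-\alpha_v)(1-\beta_v)+\alpha_v\beta_v ,
\]
which is equivalent to $(1-2\alpha_v)(1-2\beta_v)\ge1-2\eta$. As $1-2\eta>0$ and $0<1-2\beta_v\le1$, this also gives $\alpha_v\le\eta$. Hence $(\alpha_v,\beta_v)$ lies in
\[
B=\{(\alpha,\beta)\in[0,\eta]^2:(1-2\alpha)(1-2\beta)\ge1-2\eta\}.
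\]
The set $B$ contains $(0,0)$. It is convex because $\ln(1-2\alpha)+\ln(1-2\beta)$ is concave.

Follow the branch of the tree on which each test $v$ has outcome $y_v$. Pad its list of points $(\alpha_v,\beta_v)$ to length $k$ with copies of $(0,0)$, and let $(\bar\alpha,\bar\beta)$ be the average. This point lies in $B$, so $\bar\alpha+\bar\beta-2\bar\alpha\bar\beta\le\eta$, and both $k\bar\alpha$ and $k\bar\beta$ are less than $1$.

By the union bound and independence, both states follow this branch with probability at least $(1-k\bar\alpha)(1-k\bar\beta)$. They therefore reach different leaves with probability at most
\[
k(\bar\alpha+\bar\beta-k\bar\alpha\bar\beta)\le k\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
By averaging, we may assume that $\pi$ is deterministic. Let $\psi$ have positive probability and contain the calibration actions. By Lemma \ref{lem:cal}, for pairs $(x,q)$ that agree with $\psi$, the outcome of any action $v$ is a function $\nu_v(x)$ of the state alone. Observing $y$ under $v$ thus removes from $S(\psi)$ exactly the states with $\nu_v(x)\ne y$.

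Draw $X$ from the posterior given $\psi$. Independently, draw $X'$ from the prior conditioned on $S(\psi)$. Then
\[
\Delta(v|\psi)=\mathbb P[S(\psi)]\cdot\Pr[\nu_v(X)\ne\nu_v(X')].
\]
Likewise, the expected gain from running $\pi$ afresh after $\psi$ is $\mathbb P[S(\psi)]$ times the probability that $\pi$ sends $X$ and $X'$ to different leaves. By Lemma \ref{lem:sep}, this gain is at most $k\max_v\Delta(v|\psi)$.

The rest is the usual greedy recursion \cite{golovin}. Let $F_i=f_{avg}(\pi_i^{cal})$. Extra observations never decrease $f$, so running $\pi$ after $\pi_i^{cal}$ earns at least $f_{avg}(\pi)$ in total. Averaging over $\psi$ gives
\[
f_{avg}(\pi)-F_i\le k(F_{i+1}-F_i).
\]
Since $F_0\ge0$, it follows that $f_{avg}(\pi)-F_\ell\le(1-1/k)^\ell f_{avg}(\pi)\le e^{-\ell/k}f_{avg}(\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:greedy}]
Apply Theorem \ref{thm:greedy} to an exact policy with at most $N$ actions. This gives the first claim, and so $f_{all}-f_{avg}(\pi^{cal}_\ell)\le e^{-\ell/N}$.

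The reward of greedy never exceeds that of exhaustive search. If it falls short for some pair of positive probability, it does so by at least $p_{\min}$, and the expected shortfall is at least $p_{\min}^2$. This is impossible when $e^{-\ell/N}<p_{\min}^2$.
\end{proof}

\subsection{Proofs for the Examples and Lower Bounds}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:lock}]
Let $v\in\mathcal V_z$. Under $v$, state $z$ has a route $\Pi$ to the sensor, and every route to the sensor uses a link. We use the latter fact repeatedly.

A rectifier that is not a link starts in zone $1$ or ends in zone $d$. Hence the links of $\Pi$ are consecutive, and they join the closed keys $(i,z_i),\dots,(i',z_{i'})$ for some $i<i'$. If $i=1$, then $\Pi$ first crosses the whole source chain. Otherwise, it reaches key $(i,z_i)$ by (R2). If $i'=d$, then $\Pi$ ends by crossing the whole sensor chain. Otherwise, it leaves key $(i',z_{i'})$ by (R3) and enters the sensor chain in a cell $(i',h)$. In both cases, it crosses every cell of the sensor chain whose first label is less than $i'$.

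\emph{Step 1: $i=1$.} Suppose that $i>1$, so that $1<i<d$. Then $\Pi$ reaches key $(i,z_i)$ from a tap $a_{i,h}^\beta$ with $\beta\ne\omega_h(z_i)$. Since $i<i'$, it later visits a tap $b_{i,h}^\gamma$. If $\gamma\ne\beta$, these taps are joined by (R1). If $\gamma=\beta$, they are joined by (R2), the closed key $(i,z_i)$ and (R3). Either connection yields a route without links, a contradiction.

\emph{Step 2: $i'=d$.} Suppose that $i'<d$, so that $1<i'<d$. Then $\Pi$ leaves key $(i',z_{i'})$ for a tap $b_{i',h}^\beta$ with $\beta\ne\omega_h(z_{i'})$. By Step 1, it has visited a tap $a_{i',h}^\gamma$. The same two connections, now with key $(i',z_{i'})$, yield a route without links.

\emph{Step 3: the chains encode $z$.} We now know that $\Pi$ crosses both chains and all $d$ keys of $z$. Fix any cell label $(i,h)$, and let $\Pi$ visit $a_{i,h}^\beta$ and $b_{i,h}^\gamma$. By (R1), $\gamma=\beta$.

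Suppose that $\beta\ne\omega_h(z_i)$. We can reach $\mathrm{in}_{i,z_i}$ without links, by (R2) if $i>1$ and along $\Pi$ if $i=1$. We can go from $\mathrm{out}_{i,z_i}$ to the sensor without links, by (R3) if $i<d$ and along $\Pi$ if $i=d$. As the key is closed, this is a contradiction. Hence $\beta=\omega_h(z_i)$.

Both end buses of every cell lie on $\Pi$. If a contactor at $a_{i,h}^{1-\beta}$ were closed, that tap would be energized and would feed $b_{i,h}^\beta$ by (R1). If a contactor at $b_{i,h}^{1-\beta}$ were closed, that tap would be connected to the sensor and fed from $a_{i,h}^\beta$ by (R1). Both cases give a route without links, so these four contactors are open.

This proves the stated form of $v$. For $z\ne z'$, the prescribed branches differ for at least $\lambda$ cell labels, and each such label accounts for eight contactors.

\emph{Step 4: $\mathcal V_z$ is nonempty.} Close exactly the prescribed branches and the $d$ keys of $z$. In state $z$, the sensor is energized. In state $0$, the only energized buses of zone $1$ with outgoing rectifiers are the prescribed taps and $\mathrm{out}_{1,z_1}$. Their rectifiers end at unprescribed taps of the sensor chain, or at buses $\mathrm{in}_{i,j}$ with $i>1$ and $j\ne z_i$. None of these buses has a closed contactor or an outgoing rectifier. So the sensor is not energized in state $0$.
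\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Use the lock with the uniform prior on its $r^d+1$ states. Place all $m$ sensors at the sensor bus, and admit only the healthy mode. Add isolated contactors to bring their number to $c$.

By Proposition \ref{prop:lock}, the sets $\mathcal V_z$ are nonempty and disjoint. So exhaustive search identifies the state, and $f_{all}=r^d/(r^d+1)$. We now apply the standard adversary argument \cite{angluin}. In state $0$, an exact policy must eliminate every $z$, so it must take an action in every $\mathcal V_z$. This needs $r^d$ actions. By the triangle inequality, it also needs $8\lambda(r^d-1)$ switch operations.

For (ii), use distinct words of length $L=\lceil\log_2r\rceil$. For (iii), use the Hadamard code, whose words are the value tables of the linear forms on $\mathbb F_2^{\log_2r}$. It has $L=r$ and $\lambda=r/2$, so the lock has $9dr$ contactors.

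It remains to bound the reward in (ii). Take a deterministic policy with at most $k$ actions. Let $Z$ be the set of $z$ for which its run in state $0$ meets $\mathcal V_z$, so that $|Z|\le k$. In any state outside $Z$, the run is the same as in state $0$, and the reward is $|Z|/(r^d+1)$. The true state lies in $Z$ with probability $|Z|/(r^d+1)$, and the reward is then at most $1$. Hence
\[
f_{avg}(\pi)\le\frac{2k}{r^d+1}=\frac{2k}{r^d}\,f_{all}.
\]
A randomized policy is a mixture of deterministic ones.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:np}]
We have $f_{all}>0$ exactly when some action separates the two states, so the problem is in NP. For hardness, we adapt the reduction from 3-SAT to paths with forbidden pairs \cite{gabow}.

Zone $1$ is a source chain with one cell per variable and one branch per truth value. Zone $2$ is a sensor chain with one cell per clause and one branch per literal. A rectifier leads from the tap of each truth value to the tap of each literal that it falsifies. The second state has one more rectifier, from the far end of the source chain to the far end of the sensor chain.

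Under a separating action, some route to the sensor uses the extra rectifier, and so visits a tap in every cell. No rectifier joins two of these taps, since the sensor would then be energized in the first state too. The taps therefore give an assignment and a true literal in every clause.

Conversely, given a satisfying assignment, close only its branches and the branch of one true literal per clause. The sensor is energized in the second state. In the first state, only isolated taps are energized in zone $2$. So this action separates the states.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:corrupt}]
Zone $2$ is a sensor chain of $L$ cells with taps $b_h^\beta$. Zone $1$ has $2L$ disjoint branches $(h,\beta)$ with taps $a_h^\beta$, and a sound generator at both ends of each branch. It also has a bus $s$ with a corrupting generator and a bus $s'$ with a sound generator. A corrupting rectifier leads from each $a_h^\beta$ to $b_h^{1-\beta}$. A sound rectifier leads from $s'$ to the far end of the sensor chain. There are $8L$ contactors.

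State $0$ has no wires. For $z\in\{0,1\}^L$, state $z$ has wires that connect $s$, the branches $(1,z_1),\dots,(L,z_L)$ and $s'$ in series. The prior is uniform.

The wires only join buses that have generators. So, for a given action, neither the set of energized buses nor the existence of a route to the sensor through a corrupting rectifier depends on the state. An action therefore separates $z$ from $0$ if and only if three conditions hold: there is no such route, all branches $(h,z_h)$ of zone $1$ are closed, and the sensor chain conducts from end to end. Closing exactly the branches labeled $z_h$ in both zones meets these conditions.

Under any action that meets them, $a_h^{z_h}$ is energized, so the sensor chain must conduct through $b_h^{z_h}$. Then $a_h^{1-z_h}$ cannot be energized, and both of its contactors are open. The action thus determines $z$. In state $0$, an exact policy needs a different action for each of the $2^L$ other states.
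\end{proof}

\end{document}
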